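# SAMPLING DESIGNS THAT BEAT WHITE NOISE OVER BESOV BALLS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Over a Besov ball normed by wavelet coefficients, $n$ equispaced noisy samples have asymptotically the same minimax mean squared error as the white noise model (Donoho and Johnstone (1999)). We ask whether the $n$ points can be put to better use, and show that they always can. For every such ball, a small deterministic displacement of the points brings the minimax risk below that of white noise by a constant factor.

If one design must serve a range of Sobolev indices spanning $L_n\asymp\log n$ resolution levels, the largest possible gain amounts to multiplying the sample size by $1+(\kappa+o(1))/L_n$. Here $\kappa$ is the asymptotic variance of $\sum_k\psi(t-k)^2$ under the doubling map. We prove that $\kappa>0$ for every compactly supported, Hölder continuous orthonormal wavelet $\psi$ with two vanishing moments.

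*Key words and phrases:* Besov spaces, doubling map, minimax constants, optimal design, wavelets, white noise model.

## 1. Introduction

Consider an experimenter who selects a design $\xi=(t_1,\ldots,t_n)$ of points in $[0,1]$ and then observes
$$y_i=f(t_i)+\sigma z_i,\qquad i=1,\ldots,n,\tag{1.1}$$
with independent $N(0,1)$ errors $z_i$. If $f$ is known to lie in a class $\mathcal F$, the quality of the design is measured by
$$\tilde M(\xi,\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2_{L^2[0,1]}.\tag{1.2}$$
The usual benchmark is the corresponding minimax risk $M(\epsilon,\mathcal F)$ in the white noise model
$$Y(dt)=f(t)\,dt+\epsilon\,W(dt),\tag{1.3}$$
taken at $\epsilon_n=\sigma/\sqrt n$.

Let $\mathcal F$ be a ball of $B^\alpha_{p,q}$, normed by wavelet coefficients as in Section 2, with
$$\alpha>1/p\ \text{ and }\ 1\le p,q\le\infty,\qquad\text{or}\qquad\alpha=p=q=1.\tag{1.4}$$
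For sufficiently regular wavelets, Donoho and Johnstone (1999) proved that the equispaced design $\bar\xi_n=(i/n)_i$ satisfies
$$\tilde M(\bar\xi_n,\mathcal F)\sim M(\epsilon_n,\mathcal F).\tag{1.5}$$
They interpret the lower bound in (1.5) as saying that sampling does not make estimation easier.

Is that a property of sampling, or only of equispaced sampling? The noise is homoscedastic, the loss is unweighted, and the norm treats all locations within a resolution level alike. One would therefore expect $\bar\xi_n$ to be asymptotically optimal. We show that it never is, and we find exactly how much can be gained on the Sobolev scale when the smoothness is unknown.

Throughout, the wavelet $\psi$ is compactly supported and Hölder continuous, with at least two vanishing moments. This covers the wavelets allowed in (1.5), and all Daubechies wavelets other than Haar's.

### 1.1. Known smoothness

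**Theorem 1.1.** *Let $\mathcal F$ be a Besov ball satisfying (1.4), and let $\eta>0$. There are designs $\xi_n$ such that, with $t_0=0$,*
$$|n(t_i-t_{i-1})-1|\le\eta,\qquad |t_i-i/n|\le\eta\,n^{-1/(2\alpha+1)},\tag{1.6}$$
*and*
$$\limsup_{n\to\infty}\frac{\tilde M(\xi_n,\mathcal F)}{M(\epsilon_n,\mathcal F)}<1.\tag{1.7}$$

These designs are fixed before any data are seen, and their empirical distributions converge to the uniform distribution.

### 1.2. Unknown smoothness

Introduce the periodic functions and the constants
$$\Psi(t)=\sum_{k\in\mathbb Z}\psi(t-k)^2,\quad X_j(t)=\Psi(2^jt)-1,\quad \gamma_l=\int_0^1X_0X_{|l|},\quad\kappa=\sum_{l\in\mathbb Z}\gamma_l.\tag{1.8}$$
Let $\mathcal S_\alpha$ be the Sobolev ball ($p=q=2$) of index $\alpha$ and radius $C$. Given $1/2\le\alpha_0<\alpha_1\le\infty$, put
$$L_n=\Big(\frac1{2\alpha_0+1}-\frac1{2\alpha_1+1}\Big)\log_2n .$$
This is the number of levels swept out by the critical resolution as $\alpha$ varies between $\alpha_0$ and $\alpha_1$. Consider the inequality
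$$\tilde M(\xi_n,\mathcal S_\alpha)\le M\Big(\frac{\sigma}{\sqrt{n(1+s/L_n)}},\ \mathcal S_\alpha\Big).\tag{1.9}$$

**Theorem 1.2.** (a) *If $0\le s<\kappa$, there are designs $\xi_n$, not depending on $\alpha$, $C$ or $\sigma$, with the following property. For every compact $A\subset(\alpha_0,\alpha_1)$ and all large $n$, (1.9) holds for all $\alpha\in A$.*

(b) *If $s>\kappa$, there is a compact $A\subset(\alpha_0,\alpha_1)$ such that, for all large $n$, every $n$-point design violates (1.9) for some $\alpha\in A$.*

Part (b) places no regularity condition on the design.

### 1.3. Implications

First, *equispaced sampling is not asymptotically minimax.* By (1.5) and (1.7), it loses a constant factor on every Besov ball covered by (1.5).

Second, *a single design improves on it over the whole Sobolev scale.*

**Corollary 1.3.** *Let $0<s<2\kappa$. There is one sequence of $n$-point designs which, on each Sobolev ball with $\alpha>1/2$, eventually has smaller minimax risk than $\lfloor n+sn/\log_2n\rfloor$ equispaced points.*

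Third, *a gain by a constant factor requires knowledge of the smoothness.* By Theorem 1.2(b), no design achieves such a gain uniformly over an interval of Sobolev indices.

We do not identify the best constant in (1.7), and we do not treat Triebel balls with $p\ne q$. Like (1.5), our results are statements about exact constants and refer to the wavelet norm.

### 1.4. The constant $\kappa$

If the design has density $g$, the coefficient of $\psi_{jk}$ can be estimated with variance about $\epsilon_n^2\int\psi_{jk}^2/g$. The average over level $j$ is $\epsilon_n^2\int\Psi(2^jt)/g(t)\,dt$. Moving points towards the peaks of $\Psi(2^jt)$ lowers this average at first order, and costs something only at second order.

The effect need not be small. Suppose $f$ lies in the span of the $2^j$ periodized Daubechies scaling functions with four filter coefficients, and divide the observations equally among the points $k2^{-j}$. For large $j$, the variance per coefficient is then close to $\epsilon_n^2/(\phi(1)^2-\phi(2)^2)=\epsilon_n^2/\sqrt3$.

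Over a Besov ball many levels contribute to the risk, and a gain at one level might be cancelled by losses at the others. The constant $\kappa$ measures the net gain. Both theorems therefore owe their force to the following fact.

**Theorem 1.4.** *For every wavelet satisfying our assumptions, $\kappa>0$.*

For the Haar wavelet $\Psi\equiv1$, and Theorem 1.1 is false; see the remark after Lemma 4.1.

Earlier work on exact constants points towards uniform designs. For classical Sobolev classes and a fixed design density $g$, the constant of Pinsker (1980) is multiplied by a power of $\int1/g$, so that $g\equiv1$ is best under homoscedastic noise (Efromovich (1996, 2008)). The equivalence theorems of Brown and Low (1996) and Reiss (2008) also lead from regular designs to white noise. Our densities escape these results because they oscillate at the critical scale. At the level of rates, even sequential designs gain nothing over Hölder classes (Castro, Willett and Nowak (2005)).

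Optimal designs for wavelet models of fixed finite dimension are studied by Herzberg and Traves (1994) and Maronge, Zhai, Wiens and Fang (2017). The periodic variance function $\sum_k\phi(t-k)^2$ appears in work on confidence bands by Giné and Nickl (2010) and Bull (2013); the latter checks its properties numerically for particular wavelets. We know of no earlier result in which a fixed design improves on the white noise constant over these balls.

### 1.5. Contents

Section 2 describes the basis and the empirical coefficients obtained from a design. Theorem 1.1 is proved in Section 3, and Theorem 1.2 and Corollary 1.3 in Section 4. Proofs of the lemmas are deferred to Section 5. Theorem 1.4 needs an algebraic argument, which occupies Section 6.

## 2. Sequence Space

Let $\phi$ and $\psi$ be the real scaling function and wavelet of an orthonormal multiresolution analysis. Both have compact support and are Hölder continuous with exponent $\beta\in(0,1]$, and $\int\psi=\int t\psi=0$. The last condition implies that the translates of $\phi$ reproduce linear functions. For background see Daubechies (1992).

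The orthonormal basis $(\psi_I)$ of $L^2[0,1]$ is indexed by $I=(j,k)$, with $j\ge-1$ and $0\le k<2^j$. It may be periodized, or boundary-corrected as in Cohen, Daubechies and Vial (1993). We use only the following properties.

- At each level, all but a bounded number of the $\psi_{jk}$ are *interior*: they equal $2^{j/2}\psi(2^jt-k)$ and are supported in $[0,1]$.
- The others are supported within $c2^{-j}$ of the endpoints, are bounded by $c2^{j/2}$, and have Hölder seminorm at most $c2^{j(\beta+1/2)}$.

The letter $c$ denotes positive constants which may change from line to line.

The Besov ball is $\mathcal F=\{\sum\theta_I\psi_I:\theta\in\Theta\}$, where
$$\Theta=\Big\{\theta:\ \big\|\big(2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)_j\big\|_q\le C\Big\}.\tag{2.1}$$
Under (1.4) the series converges uniformly. More regularity of $\psi$ is needed to identify (2.1) with a ball of the function space $B^\alpha_{p,q}$, but our proofs do not use it.

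For $j\ge0$ put $\chi_{jk}(t)=\sum_{l\in\mathbb Z}\psi(2^j(t+l)-k)^2$. Then
$$\sum_{0\le k<2^j}\chi_{jk}=1+X_j,\qquad\int_0^1\chi_{jk}=2^{-j},$$
and $\psi_{jk}^2=2^j\chi_{jk}$ for interior wavelets.

### 2.1. Sums of the $X_j$

The $X_j$ form a stationary sequence under Lebesgue measure on $[0,1]$. Estimates of the following kind go back to Kac (1946).

**Lemma 2.1.** *We have $\int X_j=0$, $\int X_iX_j=\gamma_{i-j}$ and $|\gamma_l|\le c2^{-\beta|l|}$. If $S=\sum a_jX_j$ is a finite sum, with $a_j=0$ for $j<0$, then*
$$\Big|\,\|S\|_2^2-\kappa\sum a_j^2\Big|\le c\sum_{j\in\mathbb Z}(a_{j+1}-a_j)^2,\qquad\int_0^1 e^{xS}\le\exp\Big(cx^2\sum a_j^2\Big)\quad(x\in\mathbb R).$$

### 2.2. Empirical coefficients

The design *generated* by a density $g$ is defined by $\int_0^{t_i}g=i/n$. Let $V$ be the span of the wavelets at levels $j\le j_0$. Let $(x_I)$ be the coefficients of the least squares fit from $V$ to the data (1.1). Put $\alpha'=\alpha-(1/p-1/2)_+$.

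**Lemma 2.2.** *Let $g$ and $g'$ be densities with values in $[1/K,K]$, and let $g$ generate the design. Let $j_0\le l\le\log_2n$, and suppose that the averages of $g$ and $g'$ over each dyadic interval of length $2^{-l}$ differ by at most $\rho$. If $\rho'=\rho+2^{-\beta(l-j_0)}$ is small enough, then for $f\in\mathcal F$,*
$$x_I=\theta_I+b_I+\epsilon_nz_I,\qquad (z_I)\sim N(0,\Sigma),$$
*where $b$ is nonrandom and*
$$\|\Sigma\|\le2K,\qquad\Sigma_{II}\le(1+c\rho')\int\frac{\psi_I^2}{g'},\qquad\|b\|_2^2+\sum_{j>j_0}\|\theta_{j\cdot}\|_2^2\le c2^{-2j_0\alpha'}.$$

The freedom to take $g'\neq g$ says that oscillations of the design much finer than $V$ cost nothing. This will be needed to get the exact constant in Theorem 1.2.

## 3. Sampling Can Make Things Easier

Write $\epsilon=\epsilon_n$ and $J=\lfloor(\log_2n)/(2\alpha+1)\rfloor$. We measure risks in units of $2^J\epsilon^2$. The normalized risk $M_n=M(\epsilon,\mathcal F)/(2^J\epsilon^2)$ is bounded away from $0$ and $\infty$ (Donoho and Johnstone (1998)).

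For $\theta\in\Theta$ and $i\ge-J$, let $F_i$ be the empirical distribution of the numbers $\theta_{J+i,k}/\epsilon$. With $|F|_p$ denoting the $L^p$ norm of a variable with law $F$, the constraint (2.1) gives
$$\big\|\big(2^{i(\alpha+1/2)}|F_i|_p\big)_i\big\|_q\le C_n:=C2^{-J(\alpha+1/2)}/\epsilon\asymp1.\tag{3.1}$$
In particular, for fixed $i$, the distribution $F_i$ stays in a weakly compact set.

### 3.1. Univariate Bayes risks

Let $B(F,v)$ be the Bayes risk for estimating $\vartheta\sim F$ from an $N(\vartheta,v)$ observation under squared error. Write $\dot B=\partial B/\partial v$ and $B(F)=B(F,1)$.

Our design lowers the average variance within a level, but it may raise some individual variances. Nature could exploit this by moving the signal to the noisier coefficients. Part (b) of the next lemma says that this has no effect at first order.

**Lemma 3.1.** (a) *$B$ and $\dot B$ are jointly continuous in $(F,v)$, for the weak topology on $F$. The function $B(\cdot,v)$ is strictly concave, and $\dot B\ge B^2/v^2$.*

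(b) *Fix an integer $Q$, a constant $K$ and a weakly compact set $\mathcal P$. As $\delta\to0$,*
$$\frac1Q\sum_{s=1}^QB(H_s,v_s)\le B\Big(\frac1Q\sum_sH_s,\ \frac1Q\sum_sv_s\Big)+o(\delta),$$
*uniformly over $H_s\in\mathcal P$ and $|v_s-1|\le K\delta$.*

Levels far from $J$ matter little.

**Lemma 3.2.** *There is $c_0\in(0,1]$ such that, for $\theta\in\Theta$ and $1/2\le v\le2$,*
$$2^i\{B(F_i,v)+\dot B(F_i,v)\}\le c2^{-c_0|i|}.$$
*If $i\ge1$ and level $J+i$ is observed with centred Gaussian errors of variance at most $2\epsilon^2$, then soft thresholding at $\epsilon\sqrt{8i}$ has normalized risk at most $c2^{-c_0i}$ on that level.*

The next two lemmas are versions of familiar facts from compound decision theory; compare Robbins (1951) and, for Besov balls, Zhang (2005). Put
$$R_m(\theta)=\sum_{|i|\le m}2^iB(F_i).$$

**Lemma 3.3.** *For fixed $m$, $\ \sup_\Theta R_m(\theta)\le M_n+o(1)$.*

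**Lemma 3.4.** *Fix $v,\zeta,K>0$ and a weakly compact set $\mathcal P$. Let $x=\vartheta+b+z\in\mathbb R^N$, where $z\sim N(0,\Sigma)$, $\Sigma_{kk}=v$ and $\|\Sigma\|\le K$. Suppose the empirical distribution $F$ of $\vartheta$ lies in $\mathcal P$. There is an estimator, depending only on $x,v,\zeta,\mathcal P$, such that*
$$N^{-1}E\|\hat\vartheta-\vartheta\|_2^2\le B(F,v)+\zeta+o(1),$$
*uniformly as $N\to\infty$ and $\|b\|_2^2/N\to0$.*

### 3.2. The construction

The construction has three parameters, all fixed as $n\to\infty$: integers $m>\ell\ge1$, and $\delta>0$ with $\ell\delta$ small.

1. *Design.* Use the design generated by
$$g=e^h\Big/\int_0^1e^h,\qquad h=\delta\sum_{|i|\le2\ell}X_{J+i}.$$
Then $\|g-1\|_\infty\le c\ell\delta$, and $g(t)=g_0(2^{J-2\ell}t)$ for a function $g_0$ of period one that does not depend on $n$. Since $i/n-t_i=\int_0^{t_i}(g-1)$, condition (1.6) holds once $\delta$ is small in terms of $\ell$ and $\eta$.

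2. *Fitting.* Under (1.4) we may fix $\lambda$ with $\alpha/\{(2\alpha+1)\alpha'\}<\lambda<1$. Apply Lemma 2.2 with $j_0=\lceil\lambda\log_2n\rceil$, $l=\lfloor\log_2n\rfloor$ and $g'=g$. The bias $b$ and the levels beyond $j_0$ have squared norm $o(2^J\epsilon^2)$.

3. *Equalizing variances.* For $|i|\le m$ put
$$v_{ik}=\delta^2+2^{J+i}\int_0^1\frac{\chi_{J+i,k}}g=\delta^2+\int\frac{\psi(t)^2\,dt}{g_0(2^{-i-2\ell}(t+k))}.$$
This does not depend on $n$, and it has period $Q_i=2^{(i+2\ell)_+}$ in $k$. For large $n$, each interior $x_{J+i,k}$ has variance at most $\epsilon^2v_{ik}$. Following Donoho and Johnstone (1999), add independent Gaussian noise to make this an equality. The randomization can afterwards be averaged out.

4. *Shrinkage.* For $|i|\le m$, split the interior coefficients of level $J+i$ into residue classes modulo $Q_i$. In each class apply Lemma 3.4 to $x/\epsilon$, with $\zeta=2^{-2m}$. For $m<i\le j_0-J$, use the soft thresholding of Lemma 3.2. Leave the remaining $x_I$ unchanged, and estimate the levels beyond $j_0$ by zero.

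### 3.3. Risk of the estimator

In this subsection $c$ does not depend on $\ell$, $\delta$ or $m$. Let $F_{is}$ be the empirical distribution of $\theta_{J+i,k}/\epsilon$ over $k\equiv s \pmod{Q_i}$, so that $F_i$ is the average of the $F_{is}$. For fixed parameters, these distributions stay in a weakly compact set. Omitting the boundedly many non-interior coefficients changes their Bayes risks by $o(1)$. By Lemmas 3.2 and 3.4, the normalized risk $\mathcal R_n(\theta)$ of our estimator therefore satisfies, uniformly on $\Theta$,
$$\mathcal R_n(\theta)\le\sum_{|i|\le m}\frac{2^i}{Q_i}\sum_sB(F_{is},v_{is})+c2^{-c_0m}+o(1).\tag{3.2}$$
Here we used that soft thresholding is a contraction, so that $b$ is harmless at the fine levels.

Consider first $\ell<|i|\le m$. We have $|v_{is}-1|\le c\ell\delta$. By monotonicity, concavity and Lemma 3.2, the $i$th term of (3.2) is at most
$$2^iB(F_i,1+c\ell\delta)\le2^iB(F_i)+c\ell\delta\,2^{-c_0|i|}.$$

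Now let $|i|\le\ell$. Since $1/g=1-h+O(\ell^2\delta^2)$, the average of the $v_{is}$ over $s$ is
$$\delta^2+\int_0^1\frac{1+X_{J+i}}g=1-\delta\sum_{|i'|\le2\ell}\gamma_{i'-i}+O(\ell^2\delta^2).$$
By Theorem 1.4, this is at most $1-\kappa\delta/2$ when $\ell$ is large and $\delta$ is small in terms of $\ell$. Lemma 3.1 then bounds the $i$th term of (3.2) by
$$2^i\{B(F_i)-\tfrac12\kappa\delta B(F_i)^2\}+o_\ell(\delta).$$
Here $o_\ell(\delta)/\delta\to0$ as $\delta\to0$ with $\ell$ fixed, uniformly in $\theta$, $m$ and $n$. Altogether,
$$\mathcal R_n(\theta)\le R_m(\theta)-\frac{\kappa\delta}2\sum_{|i|\le\ell}2^iB(F_i)^2+\big\{c\delta\ell2^{-c_0\ell}+o_\ell(\delta)+c2^{-c_0m}\big\}+o(1).\tag{3.3}$$

Choose $a>0$ with $M_n\ge4a$. By Lemma 3.2, there is $\ell_0$ with $\sum_{|i|>\ell_0}2^iB(F_i)\le a$ on $\Theta$. If $R_m(\theta)\ge2a$, the Cauchy–Schwarz inequality gives
$$\sum_{|i|\le\ell_0}2^iB(F_i)^2\ge a':=a^22^{-\ell_0-1}.$$
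Now choose $\ell\ge\ell_0$ large, then $\delta$ small, and then $m$ large, so that the expression in braces in (3.3) is at most $\Delta:=\kappa a'\delta/4$, and $\Delta\le a$.

If $R_m(\theta)\ge2a$, then (3.3) and Lemma 3.3 give $\mathcal R_n(\theta)\le M_n-\Delta+o(1)$. Otherwise $\mathcal R_n(\theta)\le2a+\Delta+o(1)\le M_n-\Delta+o(1)$. Since $M_n$ is bounded, Theorem 1.1 follows.

## 4. Sampling Cannot Make Everything Much Easier

In this section $p=q=2$, $L=L_n$ and $m=\lceil\sqrt L\rceil$. All estimates are uniform in $\alpha$ over a compact set $A\subset(\alpha_0,\alpha_1)$.

### 4.1. A risk bound for arbitrary designs

Let $\epsilon_*^2=\epsilon^2/D$, where $1\le D\le c$. The solution of Pinsker (1980) at noise level $\epsilon_*$ has weights and prior variances
$$w_j=(1-2^{\alpha(j-J)})_+,\qquad\tau_j^2=\epsilon_*^2w_j/(1-w_j).$$
From now on $J=J(\alpha)$ is the real number determined by $\sum_I2^{2j\alpha}\tau_j^2=C^2$. It is continuous in $\alpha$, and
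$$J(\alpha)=(\log_2n)/(2\alpha+1)+O(1).\tag{4.1}$$
Put
$$P=\epsilon_*^2\sum_Iw_j=C^22^{-2\alpha J}+\epsilon_*^2\sum_Iw_j^2.\tag{4.2}$$
The two terms on the right are both of order $2^J\epsilon^2$. They bound the squared bias and the variance of the linear rule with weights $w_j$, so $M(\epsilon_*,\mathcal S_\alpha)\le P$.

For a design with empirical distribution $\nu$, define
$$g_{jk}=L^{-2}+2^j\int\chi_{jk}\,d\nu,\qquad G_j=\Big(2^{-j}\sum_k\frac1{g_{jk}}\Big)^{-1}.$$
Thus $G_j$ is the harmonic mean, slightly regularized, of the information on the coefficients at level $j$. Comparison with the arithmetic mean gives
$$G_j\le L^{-2}+\int\Psi(2^jt)\,\nu(dt)\le L^{-2}+\|\Psi\|_\infty.\tag{4.3}$$

**Lemma 4.1.** *We have $M(\epsilon_*,\mathcal S_\alpha)\ge P-o(P/L)$. Uniformly over all $n$-point designs,*
$$\tilde M(\xi,\mathcal S_\alpha)\ge P+\epsilon_*^2\sum_{J-m\le j<J}2^jw_j^2\,(1-G_j/D)-o(P/L).$$

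**Remark.** Taking $D=\|\Psi\|_\infty$ shows that no design is worth more than $(1+o(1))\|\Psi\|_\infty n$ observations on a Sobolev ball. The proof of the lemma also applies to the Haar basis. There $\Psi\equiv1$, so no design improves on the white noise constant.

### 4.2. Attaining the gain

Let $s<\kappa$ and $D=1+s/L$. Choose $\eta>0$ with $\kappa/(1+\eta)>s$, and put $J_0=\lceil(\log_2n)/(2\alpha_1+1)\rceil$. Use the design generated by $g=e^h/\int e^h$, where
$$h=\sum_{J_0\le j\le J_0+L}a_jX_j,\qquad a_j=\frac1{(1+\eta)L-(j-J_0)}.\tag{4.4}$$
The sum of the $a_j$ is bounded, so $g$ is bounded above and below uniformly in $n$.

The reason for (4.4) is as follows. Level $j$ gains $\kappa a_j$ from oscillations at its own scale, and loses $\kappa\sum_{i<j}a_i^2$ from the coarser ones. The relation $a_{j+1}-a_j=a_ja_{j+1}$ makes the net gain the same at every level.

**Lemma 4.2.** *Use the design (4.4), and fit by least squares with $j_0=\lceil J\rceil+m$. Then for $J-m\le j\le J$,*
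$$2^{-j}\sum_k\operatorname{Var}(x_{jk})\le\epsilon^2\Big(1-\frac{\kappa+o(1)}{(1+\eta)L}\Big).$$

For large $n$, the right side is at most $(1-c/L)\epsilon_*^2$. Estimate $\theta_{jk}$ by $w_jx_{jk}$. The levels below $J-m$ contribute variance $O(2^{-m}P)$. By Lemma 2.2, the bias $b$ changes the root mean squared error by $O(2^{-\alpha m}\sqrt P)$. Hence (4.2) gives
$$\tilde M(\xi_n,\mathcal S_\alpha)\le(1-c/L)P.\tag{4.5}$$
With the first assertion of Lemma 4.1, this proves Theorem 1.2(a).

For Corollary 1.3, take $(\alpha_0,\alpha_1)=(1/2,\infty)$, so that $L=\frac12\log_2n$, and use $s/2$ in place of $s$. For $n'=\lfloor nD\rfloor$ equispaced points, (4.3) and the Hölder continuity of $\Psi$ give $G_j\le1+o(1/L)$ for $j\le J$. Apply Lemma 4.1 with $n'$ and $nD/n'$ in place of $n$ and $D$, which leaves $\epsilon_*$ unchanged. The equispaced risk is then at least $P-o(P/L)$, which exceeds (4.5).

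### 4.3. No design gains more

We need an inequality that limits the $G_j$ jointly. As in the duality theory of Kiefer and Wolfowitz (1960), it comes from a nonnegative combination of squared basis functions that is bounded by one everywhere.

Let $(\mu_j)_{j\ge0}$ be a probability vector, and set
$$\lambda_j=\frac{\mu_j}{\sum_{i\ge j}\mu_i},\qquad S_j=\sum_{i<j}\lambda_iX_i,\qquad\Delta_j=\sum_{i\le j}\lambda_i^2+\max_{i\le j}\lambda_i .$$

**Lemma 4.3.** *There is $\Delta^*>0$, depending only on $\psi$, with the following property. If $\Delta_{j_*}\le\Delta^*$, there are numbers $d_j\ge0$ with $\sqrt{d_j}\le\frac12\|S_j\|_2+c\Delta_j$ such that every design satisfies*
$$\sum_{j\le j_*}\mu_j(1-d_j)G_j\le1+L^{-2}.$$

Let $s>\kappa$ and $D=1+s/L$. By (4.1) we can choose a compact interval $A$, and integers $J_1$ and $\Lambda\asymp L$ depending on $n$, with two properties. First,
$$\limsup_n\ \kappa L/\Lambda<s.\tag{4.6}$$
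Second, every integer $J\in[J_1-\Lambda,J_1)$ equals $J(\alpha^J)$ for some $\alpha^J\in A$. By (4.1) again, $|\alpha^{J+i}-\alpha^J|\le ci/\Lambda$ for $i\ge1$.

Suppose a design satisfies (1.9) throughout $A$. Then $\tilde M\le P$, and Lemma 4.1 gives, for each of these $J$,
$$\sum_{i=1}^mW_i(\alpha^J)\,G_{J-i}\ge D-o(1/L).$$
Here $W_i(\alpha)$ is proportional to $2^{-i}(1-2^{-i\alpha})^2$ and sums to one. Both $W_i$ and its derivative in $\alpha$ are $O(2^{-i})$.

Average these inequalities with the weights $2(J_1-J)/\{\Lambda(\Lambda+1)\}$. The result is
$$\sum_j\mu_jG_j\ge1+s/L-o(1/L)\tag{4.7}$$
for a probability vector $\mu$. In terms of $r=J_1-j$, the bounds on $W_i$ give
$$\mu_j=\frac{2r+O(1)}{\Lambda^2}\quad(1\le r\le\Lambda),\qquad\mu_j=O(1/\Lambda)\quad(\Lambda<r\le\Lambda+m),$$
and $\mu_j=0$ otherwise.

We contradict (4.7) by applying Lemma 4.3 twice. Each time $j_*=J_1-r_0$, with $r_0$ a large constant.

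First use the uniform distribution on $1\le r\le\ell$, where $\ell\le\Lambda$. Then $\lambda_j=1/r$ and $d_j\le c/r$. The $G_j$ are bounded, so $\sum_{r=1}^{\ell}G_{J_1-r}\le\ell+c\log(2\ell)$. Summing over $\ell<\Lambda$ gives
$$\sum_{r=1}^\Lambda(\Lambda-r)G_{J_1-r}\le\Lambda^2/2+O(\Lambda\log\Lambda).\tag{4.8}$$

Next use $\mu$ itself. Now $\lambda_j=2/r+O(r^{-2})$ for $r_0\le r\le\Lambda$, and $\lambda_j=O(1/\Lambda)$ on the $m$ earlier levels. So $\Delta_j=O(1/r)$, and by Lemma 2.1,
$$\|S_j\|_2^2=4\kappa\Big(\frac1r-\frac1\Lambda\Big)_++O(r^{-2}+m\Lambda^{-2}).$$
It follows that $d_j\le\kappa(1/r-1/\Lambda)_++O(r^{-3/2})$ for $r_0\le r\le\Lambda+m$. The levels with $r<r_0$ have total weight $O(\Lambda^{-2})$. Lemma 4.3 and (4.8) now yield
$$\sum_j\mu_jG_j\le1+\frac{2\kappa}{\Lambda^3}\sum_{r=1}^\Lambda(\Lambda-r)G_{J_1-r}+O(\Lambda^{-3/2})\le1+\frac\kappa\Lambda+O(\Lambda^{-3/2}).$$
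By (4.6), this contradicts (4.7) for large $n$. Theorem 1.2(b) is proved.

## 5. Proofs of Lemmas

We write $E_l$ for averaging over the dyadic intervals of length $2^{-l}$. Periodicity and Hölder continuity give
$$E_lX_j=0\quad(l\le j),\qquad\|X_j-E_lX_j\|_\infty\le c2^{-\beta(l-j)}\quad(l\ge j).\tag{5.1}$$

### 5.1. Proof of Lemma 2.1

The doubling map preserves Lebesgue measure, so $\int X_iX_j=\gamma_{i-j}$. For $l\ge0$ we have $\gamma_l=\int(X_0-E_lX_0)X_l=O(2^{-\beta l})$. Next,
$$\|S\|_2^2=\kappa\sum_ja_j^2-\frac12\sum_l\gamma_l\sum_j(a_{j+l}-a_j)^2,$$
and the last inner sum is at most $l^2\sum_j(a_{j+1}-a_j)^2$.

By (5.1), $\|(E_l-E_{l-1})S\|_\infty\le c\sum_{j<l}|a_j|2^{-\beta(l-j)}$. By Young's inequality, the squares of these bounds sum to at most $c\sum a_j^2$. The Azuma–Hoeffding inequality gives the exponential bound.

### 5.2. Proof of Lemma 2.2

Write $\|u\|_\xi^2=n^{-1}\sum u(t_i)^2$. For $u\in V$ let
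$$\omega(t)=\sup\{|u(t')-u(t)|:|t'-t|\le K2^{-l}\}.$$
By Hölder continuity and the bounded overlap of supports, level $j$ contributes at most $c2^{\beta(j-l)}\|u\|_2$ to $\|\omega\|_2$. Hence $\|\omega\|_2\le c\rho'\|u\|_2$.

Take any partition into intervals of length at most $K2^{-l}$, and replace $u$ on each interval by one of its values there. This changes $\int u^2g$ and $\int u^2g'$ by at most $c\rho'\|u\|_2^2$. The partition by the design points turns $\int u^2g$ into $\|u\|_\xi^2$. The dyadic partition shows that $|\int u^2(g-g')|\le c\rho'\|u\|_2^2$. Therefore
$$\|u\|_\xi^2\ge(1-c\rho')\int u^2g',\qquad u\in V.\tag{5.2}$$

The matrix $\Sigma$ is the inverse of the Gram matrix for $\|\cdot\|_\xi$. So $\|\Sigma\|\le2K$ and $\Sigma_{II}=\sup_{u\in V}\langle u,\psi_I\rangle^2/\|u\|_\xi^2$. The variance bound follows from (5.2) and the inequality $\langle u,\psi_I\rangle^2\le\int u^2g'\int\psi_I^2/g'$.

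Let $f_j$ be the part of $f$ at level $j$. The bias is the $\|\cdot\|_\xi$-projection of $\sum_{j>j_0}f_j$ on $V$, so (5.2) gives $\|b\|_2\le c\sum_{j>j_0}\|f_j\|_\xi$.

The support of $\psi_{jk}$ contains at most $c(n2^{-j}+1)$ design points. Bound $\|f_j\|_\xi$ by the empirical $L^{p^*}$ norm, where $p^*=\max(p,2)$. This gives
$$\|f_j\|_\xi\le c2^{j/2}(2^{-j}+n^{-1})^{1/p^*}\|\theta_{j\cdot}\|_p .$$
By (2.1), (1.4) and $n\ge2^{j_0}$, the sum over $j>j_0$ is at most $c2^{-j_0\alpha'}$. The same bound holds for $\|f_j\|_2$, and the lemma follows.

### 5.3. Proof of Lemma 3.1

(a) Let $x=\vartheta+z$ with $z\sim N(0,v)$, and put $U=\operatorname{Var}(\vartheta|x)=\operatorname{Var}(z|x)$. Then $B=EU$. For every prior, $\dot B=v^{-2}EU^2$ (Guo, Wu, Shamai and Verdú (2011)). In particular $\dot B\ge B^2/v^2$.

Let $\varphi_v$ be the $N(0,v)$ density, and set
$$p_k(x)=\int(x-\vartheta)^k\varphi_v(x-\vartheta)\,F(d\vartheta).$$
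For each $x$, these quantities are continuous in $(F,v)$, and hence so is $U=p_2/p_0-(p_1/p_0)^2$. The integrands $Up_0$ and $U^2p_0$ are dominated by $p_2$ and $p_4$, whose integrals are $v$ and $3v^2$. The generalized dominated convergence theorem gives the continuity of $B$ and $\dot B$.

As an infimum of linear functionals, $B(\cdot,v)$ is concave. If equality holds for a mixture, the Bayes rules $x+vp_0'/p_0$ of its components coincide. Then their marginal densities $p_0$ coincide, and so do the components.

(b) By compactness, it suffices to consider sequences $\delta\to0$ along which each $H_s$ converges. If the limits are not all equal, then by (a) the left side minus the Bayes risk on the right tends to a negative number.

If all the limits equal $H$, let $\bar v$ be the mean of the $v_s$. Then
$$B(H_s,v_s)=B(H_s,\bar v)+(v_s-\bar v)\{\dot B(H,1)+o(1)\}.$$
On averaging over $s$, the linear terms cancel. Concavity finishes the proof.

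### 5.4. Proof of Lemma 3.2

With noise variance $v$, soft thresholding at $T$ has risk at most $ve^{-T^2/2v}+\min(\vartheta^2,v+T^2)$; see Donoho and Johnstone (1994). Take $T^2=8i$ and $v\le2$, and put $\bar p=\min(p,2)$. The normalized risk on level $J+i$ is then at most
$$2^i\big\{2e^{-2i}+10i\,|F_i|_{\bar p}^{\bar p}\big\}.$$
This decays geometrically, by (3.1) and the inequality $\bar p(\alpha+1/2)>1$. It also bounds $2^iB(F_i,v)$. For $i\le0$ use $B\le v$.

Since $U\le E(z^2|x)$, all moments of $U$ are bounded. Hölder's inequality then gives $\dot B\le c_\zeta B^{1-\zeta}$ for every $\zeta\in(0,1)$. Taking $\zeta$ small yields the bound on $\dot B$.

### 5.5. Proof of Lemma 3.3

Take any sequence of points of $\Theta$. Pass to a subsequence along which $C_n\to C_\infty$ and $F_i\to\pi_i$ for $|i|\le m$. By lower semicontinuity, the $\pi_i$ satisfy (3.1) with bound $C_\infty$.

Clip $\pi_i$ to $[-T,T]$ and then scale it by $1-1/T$, obtaining $\pi_i'$. The constraint is now strict, and $B(\pi_i')\to B(\pi_i)$ as $T\to\infty$.

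For $|i|\le m$ draw the $\theta_{J+i,k}/\epsilon$ independently from $\pi_i'$, and set all other coefficients to zero. By the law of large numbers, $\Pr(\theta\in\Theta)\to1$. The normalized Bayes risk in white noise is $\sum_{|i|\le m}2^iB(\pi_i')$.

Project a nearly minimax estimator onto the box where $|\theta_I|\le T\epsilon$ on these levels and $\theta_I=0$ elsewhere. On the support of the prior, the projection does not increase the loss, and it makes the normalized loss bounded. So the normalized Bayes risk is at most $M_n+o(1)$. Now let $T\to\infty$.

### 5.6. Proof of Lemma 3.4

We select a rule by the unbiased risk estimate of Stein (1981). For $u\in C_c^\infty(\mathbb R)$, the scalar rule $x+u(x)$ has risk
$$r_u(\vartheta)=v+E(u^2+2vu')(\vartheta+z),$$
which is a bounded Lipschitz function of $\vartheta$. Such $u$ are dense in $L^2(p_0)$, so $\inf_u\int r_u\,dF=B(F,v)$. By continuity and compactness, a finite family $\mathcal U$ attains this infimum to within $\zeta$ for all $F\in\mathcal P$.

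Let $\hat u\in\mathcal U$ minimize
$$\hat r_u=v+N^{-1}\sum_k(u^2+2vu')(x_k),$$
and put $\hat\vartheta_k=x_k+\hat u(x_k)$. Let $\mathcal L_u$ be the average loss of rule $u$ for estimating $\vartheta+b$. Then
$$\mathcal L_u-\hat r_u=N^{-1}\sum_k\{z_k^2-v+2z_ku(x_k)-2vu'(x_k)\}.$$
This has mean zero. Its variance is $O(\|\Sigma\|/N)$ by the Gaussian Poincaré inequality. Hence
$$E\mathcal L_{\hat u}\le\min_{u\in\mathcal U}N^{-1}\sum_kr_u(\vartheta_k+b_k)+O(N^{-1/2}).$$
Replacing $\vartheta+b$ by $\vartheta$ changes the minimum, and the square root of the loss, by $O(\|b\|_2/\sqrt N)$.

### 5.7. Proof of Lemma 4.1

For interior $(j,k)$ with $J-m\le j<J$, take independent
$$\theta_{jk}\sim N\big(0,\ (1-L^{-2})\tau_j^2G_j/g_{jk}\big),$$
and set the other coefficients to zero.

Since $\sum_kG_j/g_{jk}=2^j$, the variable $\sum2^{2j\alpha}\theta_{jk}^2$ has mean at most $(1-L^{-2})C^2$. Each of its terms has mean at most $cL^22^{m-J}$. Chebyshev's inequality gives $\Pr(\theta\notin\Theta)\le cL^62^{m-J}$.

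Project any estimator onto the part of $\Theta$ supported on these levels. Its squared norm is then at most $C^22^{-2\alpha(J-m)}$, and $(E\|\theta\|_2^4)^{1/2}$ is at most a constant times this bound. By Cauchy–Schwarz, the event $\theta\notin\Theta$ contributes at most
$$cP\,2^{2\alpha m}L^32^{(m-J)/2}=o(P/L)$$
to the average risk. So the minimax risk is at least the Bayes risk minus $o(P/L)$.

If all the other coefficients are revealed, $\theta_{jk}$ is observed with precision at most $g_{jk}/\epsilon^2$. Its Bayes risk is therefore at least
$$(1-L^{-2})\,\frac{G_j}{g_{jk}}\,\big(\tau_j^{-2}+G_j\epsilon^{-2}\big)^{-1}.$$
The sum of $G_j/g_{jk}$ over interior $k$ is $2^j-O(L^2)$. Also
$$\big(\tau_j^{-2}+G_j\epsilon^{-2}\big)^{-1}=\frac{\epsilon_*^2w_j}{1+w_j(G_j/D-1)}\ge\epsilon_*^2\{w_j+w_j^2(1-G_j/D)\}.$$
Sum over $j$, noting that the levels below $J-m$ contribute $O(2^{-m}P)$ to $P$. This proves the second assertion. The same argument in white noise, with $g_{jk}=G_j=D$, proves the first.

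### 5.8. Proof of Lemma 4.2

All partial sums of (4.4) are uniformly bounded. By Lemma 2.1, their $L^3$ norms are $O(L^{-1/2})$. Put $l=j_0+m$, and let
$$h_l=\sum_{i\le l}a_iX_i,\qquad g'=e^{h_l}\Big/\int e^{h_l}.$$

On a dyadic interval of length $2^{-l}$, the oscillation of $h_l$ is $O(1/L)$. The function $H=e^{h-h_l}$ has period $2^{-l}$, and $\|H-\int H\|_1=O(L^{-1/2})$. Hence
$$E_le^h=E_le^{h_l}\int H+O(L^{-3/2}),$$
and so $E_lg=E_lg'+O(L^{-3/2})$. By Lemma 2.2, the average variance at level $j$, divided by $\epsilon^2$, is at most
$$\int e^{h_l}\int(1+X_j)e^{-h_l}+o(1/L).\tag{5.3}$$
The non-interior wavelets contribute $O(2^{-j})$, which is absorbed in the last term.

Taylor expansion gives $\int e^{\pm h_l}=1+\frac12\|h_l\|_2^2+O(L^{-3/2})$. By Lemma 2.1 and the relation $a_{i+1}-a_i=a_ia_{i+1}$,
$$\|h_l\|_2^2=\kappa(a_l-a_{J_0})+O(L^{-2})=\kappa(a_j-a_{J_0})+o(1/L).$$

It remains to evaluate $\int X_je^{-h_l}$. Let $m'=\lceil L^{1/4}\rceil$. Split $h_l=h_-+h_\circ+h_+$ according as $i<j-m'$, $|i-j|\le m'$ or $i>j+m'$.

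In $\int X_je^{-h_-}e^{-h_+}$, replace $e^{-h_-}$ by $E_je^{-h_-}$, and $X_j$ by $E_{j+m'}X_j$. The error is $O(2^{-\beta m'})$. The new integral vanishes, because $h_+$ has period $2^{-j-m'}$ and $E_jX_j=0$.

Moreover $\|h_\circ\|_\infty=O(L^{-3/4})$, and
$$e^{-h_l}-e^{-h_--h_+}=-h_\circ+O\big(|h_\circ|(|h_l|+|h_\circ|)\big).$$
Consequently
$$\int X_je^{-h_l}=-\sum_{|i-j|\le m'}a_i\gamma_{i-j}+O(L^{-5/4})=-\kappa a_j+o(1/L).$$
So (5.3) equals $1-\kappa a_{J_0}+o(1/L)$, as required.

### 5.9. Proof of Lemma 4.3

We spend a budget of one at each point of the circle, level by level. Start with $\rho_0=1$. Given $\rho_j$, let $u_{jk}$ be its average over $[k2^{-j},(k+1)2^{-j})$, and set
$$A_j=\sum_ku_{jk}\chi_{jk},\qquad\rho_{j+1}=\frac{\rho_j-\lambda_jA_j}{1-\lambda_j}.$$
Then $\int\rho_j=1$. Writing $\bar\mu_j=\sum_{i\ge j}\mu_i$, we have $\bar\mu_{j+1}\rho_{j+1}=\bar\mu_j\rho_j-\mu_jA_j$. Hence
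$$\sum_{j\le j_*}\mu_jA_j=1-\bar\mu_{j_*+1}\rho_{j_*+1}.\tag{5.4}$$

We show by induction that the $\rho_j$ are positive. Let $2^{j\beta}H_j$ be the Hölder seminorm of $\log\rho_j$ on the circle, and suppose that $\rho_j>0$ and $H_j\le1$.

Within distance $2^{-j}$ of the support of $\chi_{jk}$, we have $u_{jk}/\rho_j=1+O(H_j)$. The supports have bounded overlap. So the function
$$A_j/\rho_j=1+X_j+O(H_j)$$
is bounded by $c$ and has Hölder seminorm at most $c2^{j\beta}$. If $\Delta^*$ is small, it follows that $\rho_{j+1}>0$, and that
$$\log\rho_{j+1}=\log\rho_j-\lambda_jX_j+O(\lambda_jH_j+\lambda_j^2),\qquad H_{j+1}\le2^{-\beta}(H_j+c\lambda_j).$$
Thus $H_{j+1}\le c\sum_{i\le j}2^{-\beta(j-i)}\lambda_i\le c\Delta_j\le1$, and the induction closes. In particular, the left side of (5.4) is at most one everywhere.

The same bound gives $\sum_{i\le j}\lambda_iH_i\le c\Delta_j$. Hence $U_j=E_j\rho_j$ satisfies $\log U_j=-S_j+O(\Delta_j)$. Define
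$$d_j=1-\Big(\int\sqrt{U_j}\Big)^2 .$$
Since $\int U_j=1$, this is the variance of $\sqrt{U_j}$. Using $|e^{x/2}-1|\le|x|/2+x^2e^{|x|}$ and the exponential bound of Lemma 2.1, we get
$$\sqrt{d_j}\le\|\sqrt{U_j}-1\|_2\le\tfrac12\|S_j\|_2+c\Delta_j .$$

Finally, Cauchy–Schwarz gives
$$(1-d_j)G_j=\Big(2^{-j}\sum_k\sqrt{u_{jk}}\Big)^2G_j\le2^{-j}\sum_ku_{jk}g_{jk}=L^{-2}+\int A_j\,d\nu .$$
Multiply by $\mu_j$, sum over $j\le j_*$, and use (5.4).

## 6. Positivity of $\kappa$

We now prove Theorem 1.4. If $\kappa$ vanished, a curve formed from the translates of $\phi$ would satisfy a certain quadratic equation. We show that the self-affinity of the curve rules this out. The last step is close in spirit to the proof by Feng and Käenmäki (2018) that compact algebraic surfaces contain no nontrivial self-affine sets.

### 6.1. A functional equation

We use the martingale decomposition of Gordin (1969). The operator
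$$\mathcal Tu(t)=\tfrac12\{u(t/2)+u((t+1)/2)\}$$
acts on functions of period one. It preserves means and multiplies Hölder seminorms by at most $2^{-\beta}$. So $u=\sum_{l\ge1}\mathcal T^lX_0$ is continuous.

The function $Y(t)=X_0(t)+u(t)-u(2t)$ satisfies $\mathcal TY=0$, so the functions $Y(2^jt)$ are orthogonal. Their partial sums differ from those of the $X_j$ by a bounded amount. By Lemma 2.1, $\kappa=\|Y\|_2^2$.

Suppose that $\kappa=0$. Then $\Psi(t)-1=u(2t)-u(t)$ for all $t$.

Let $\Phi(t)=\sum_k\phi(t-k)^2$. The multiresolution identity $V_1=V_0\oplus W_0$, read on the diagonal of the projection kernels, gives $\Phi(t)+\Psi(t)=2\Phi(2t)$. Hence $Z=\Phi-u$ satisfies
$$Z(t)=Z(2t)+\Phi(2t)-1 .$$
This shows that $\Phi(0)=1$ and that $Z$ has period $1/2$. Iterating the equation towards zero, we find that
$$\sum_{l\ge0}\{\Phi(2^{-l}t)-1\}=Z(0)-Z(t)\quad\text{has period }1/2.\tag{6.1}$$

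### 6.2. The refinement matrices

After an integer shift, $\phi(t)=\sum_{k=0}^Nb_k\phi(2t-k)$ with $b_0b_N\ne0$, and $\phi$ is supported in $[0,N]$. For $0\le t\le1$ put
$$v(t)=(\phi(t),\phi(t+1),\ldots,\phi(t+N-1))'.$$
Then $\Phi(t)=|v(t)|^2$, and
$$v\Big(\frac{t+d}2\Big)=T_dv(t),\qquad T_d=(b_{2i+d-k})_{0\le i,k<N},\qquad d=0,1.$$

Both matrices are invertible. To see this, let $b(z)=\sum b_kz^k$. Orthonormality gives $b(z)b(1/z)+b(-z)b(-1/z)=4$. Together with $b_0\ne0$, this makes $b(z)$ and $b(-z)$ coprime. If $T_dx=0$ and $x(z)=\sum_{k<N}x_kz^k$, then $b(z)x(z)$ is an even or an odd polynomial. So $b(-z)$, which has degree $N$, divides $x(z)$, and therefore $x=0$.

Let $\mathcal A$ be the affine hull of the curve $\Gamma=v([0,1])$. Each $T_d$ maps $\Gamma$ into itself, and so maps $\mathcal A$ bijectively onto itself.

We have $T_0v(0)=v(0)$ and
$$T_0^l(v(t)-v(0))=v(2^{-l}t)-v(0)=O(2^{-\beta l}).$$
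Thus $T_0^l$ has norm $O(2^{-\beta l})$ on the linear space $\mathcal A-v(0)$. Since $|v(0)|=1$, the series
$$Q(x)=\sum_{l\ge0}\big(|T_0^lx|^2-1\big)$$
defines a polynomial of degree at most two on $\mathcal A$, and
$$Q(x)\ge|x-v(0)|^2-c|x-v(0)|.\tag{6.2}$$

### 6.3. The contradiction

The left side of (6.1) is $Q(v(t))$ for $0\le t\le 1$. Also, since the translates of $\phi$ reproduce linear functions, there is a linear form $\tau$ with $\tau(v(t))=t$. Therefore the polynomials
$$Q(T_1x)-Q(T_0x)\qquad\text{and}\qquad\tau(T_1x)-\tau(T_0x)-\tfrac12\tag{6.3}$$
both vanish on $\Gamma$.

Let $\mathcal I$ be the space of polynomials on $\mathcal A$ of degree at most two that vanish on $\Gamma$. Let $\mathcal Z\supset\Gamma$ be their common zero set. Composition with $T_d$ is an injective linear map of $\mathcal I$ into itself. Since $\mathcal I$ is finite-dimensional, this map is onto, and so $T_d\mathcal Z=\mathcal Z$.

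Thus $R=T_1T_0^{-1}$ maps $\mathcal Z$ into itself. By (6.3),
$$Q(Rx)=Q(x),\qquad\tau(Rx)=\tau(x)+\tfrac12,\qquad x\in\mathcal Z.$$
By (6.2), the first identity makes the sequence $R^lv(0)$ bounded. The second makes it unbounded. This contradiction proves Theorem 1.4.

## References

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384-2398.

Bull, A. D. (2013). A Smirnov-Bickel-Rosenblatt theorem for compactly-supported wavelets. *Constr. Approx.* **37**, 295-309.

Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems* **18**.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1**, 54-81.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

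Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879-921.

Donoho, D. L. and Johnstone, I. M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica* **9**, 1-32.

Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *Ann. Statist.* **24**, 1126-1144.

Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.* **35**, 266-285.

Feng, D.-J. and Käenmäki, A. (2018). Self-affine sets in analytic curves and algebraic surfaces. *Ann. Acad. Sci. Fenn. Math.* **43**, 109-119.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38**, 1122-1170.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* **10**, 1174-1176.

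Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* **57**, 2371-2385.

Herzberg, A. M. and Traves, W. N. (1994). An optimal experimental design for the Haar regression model. *Canad. J. Statist.* **22**, 357-364.

Kac, M. (1946). On the distribution of values of sums of the type $\sum f(2^kt)$. *Ann. of Math.* **47**, 33-49.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**, 363-366.

Maronge, J. M., Zhai, Y., Wiens, D. P. and Fang, Z. (2017). Optimal designs for spline wavelet regression models. *J. Statist. Plann. Inference* **184**, 94-104.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120-133.

Reiss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957-1982.

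Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131-148.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**, 54-100.
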